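# Whole periods cancel

Claude

*Autonomous unpublished manuscript*

**A short proof of the i.i.d. rate for uniform-kernel density estimation under maps conjugated to r-adic transformations**

**Abstract**

Lardjane proved that, for a stationary orbit of a map positively conjugated to $x\mapsto rx \bmod 1$ ($r\ge2$ an integer), the uniform-kernel estimator of the invariant density is consistent in quadratic mean at continuity points, for the usual bandwidths. He also obtained the i.i.d. risk $O(n^{-4/5})$, with bandwidth $cn^{-1/5}$, at points where the density is twice continuously differentiable. We give a self-contained proof in which one change of variable accounts for all the dependence. It also shows that, in this setting, the pointwise risk is at most $(r+1)/(r-1)$ times the i.i.d. risk for every sample size and bandwidth.

KEYWORDS : Kernel density estimation, Dynamical systems, r-adic transformations, Periodic functions, Lacunary sums.

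This note gives a short proof of the main theorem of Lardjane [7]. The proof rests on one fact: a periodic function with mean zero integrates to zero over any whole number of periods.

Fix an integer $r\ge 2$ and write $S_r(u)=ru \bmod 1$ for $u\in[0,1]$. Let $\phi$ be an increasing diffeomorphism from $[a,b]$ onto $[0,1]$, and let $T=\phi^{-1}\circ S_r\circ\phi$. In the terminology of [7], $T$ is positively $\phi$-conjugated to $S_r$. We regard $\phi$ as a distribution function on $\mathbb R$, equal to $0$ to the left of $a$ and to $1$ to the right of $b$. Its density is $\phi'$, and continuity or smoothness of $\phi'$ at a point is understood as two-sided.

Let $X_0$ have distribution function $\phi$, and put $X_i=T^i(X_0)$. Given bandwidths $h_n>0$, the density is estimated by

$$\phi_n'(x)=\frac1{nh_n}\sum_{i=0}^{n-1}\chi_{[-1/2,1/2]}\big((x-X_i)/h_n\big).$$

An earlier bound of Bosq [1] misses the i.i.d. rate by a logarithm. Lardjane [7] removed this factor for the maps above, using a mixing inequality for intervals proved by means of r-adic partitions. Prieur [8] studied the variance and asymptotic normality of kernel estimators for a class of one-dimensional systems through decay of correlations. The required variance bound can also be drawn from the covariance inequality of Dedecker and Prieur [3] for functions of bounded variation, after passing to the time-reversed Markov chain and estimating its dependence coefficients (see Dedecker and Merlevède [2]). None of these results is used below.

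**Theorem 1 (Lardjane [7])** *Let $(X_i)$ be the process defined above. If $\phi'$ is continuous at $x$, $h_n\to0$ and $nh_n\to\infty$, then $\phi_n'(x)\to\phi'(x)$ in quadratic mean. If $\phi'$ is twice continuously differentiable at $x$ and $h_n=c\,n^{-1/5}$ with $c>0$, then*

$$\mathbb E\big(\phi_n'(x)-\phi'(x)\big)^2=O(n^{-4/5}).$$

The only estimate needed is the following.

**Lemma 1** *Let $I\subset[0,1]$ be an interval of length $p$, and let $g(u)=\chi_I(u \bmod 1)-p$. For every integer $q\ge1$,*

$$\int_0^1 g(u)\,g(qu)\,du\le \frac{p(1-p)}{q}.$$

**Proof.** The function $g$ has period $1$ and mean zero. Hence $\int_0^1g(qu)\,du=0$, and

$$\int_0^1 g(u)\,g(qu)\,du=\int_I g(qu)\,du=\frac1q\int_{qI}g\;\le\;\frac1q\int_0^1\max(g,0)=\frac{p(1-p)}q .$$

The inequality holds because whole periods can be removed from the interval $qI$, without changing the integral, until less than one period is left. ■

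**Proof of Theorem 1.** Write $h=h_n$. The variable $U=\phi(X_0)$ is uniform on $[0,1]$, and $\phi(X_i)=r^iU \bmod 1$ almost surely. The image under $\phi$ of $[x-h/2,x+h/2]\cap[a,b]$ is an interval $I$ of length

$$p=\phi(x+h/2)-\phi(x-h/2).$$

With $g$ as in Lemma 1, we therefore have, almost surely,

$$\phi_n'(x)=\frac ph+\frac1{nh}\sum_{i=0}^{n-1}g(r^iU).$$

Each $r^iU \bmod 1$ is uniform. So the terms of the sum are centred, and Lemma 1 with $q=r^{|i-j|}$ gives $\mathbb E\,g(r^iU)g(r^jU)\le p(1-p)\,r^{-|i-j|}$. Since $\sum_{k\in\mathbb Z}r^{-|k|}=(r+1)/(r-1)$, expanding the square yields

$$\mathbb E\big(\phi_n'(x)-\phi'(x)\big)^2\le\Big(\frac ph-\phi'(x)\Big)^2+\frac{r+1}{r-1}\cdot\frac{p(1-p)}{nh^2}.\tag{1}$$

As $h\to0$, the difference quotient $p/h$ tends to $\phi'(x)$. The right side of (1) is thus $o(1)+O(1/(nh))$, which proves consistency. If $\phi'$ is twice continuously differentiable at $x$, Taylor's formula for $\phi(x\pm h/2)$ gives $p/h=\phi'(x)+O(h^2)$. The right side of (1) is then $O(h^4)+O(1/(nh))$, which is $O(n^{-4/5})$ for $h=c\,n^{-1/5}$. ■

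The proof is complete at this point, and what follows is commentary. The argument in [7] compares the probability of two visits to the window with the square of the probability of one visit. For this it partitions $[0,1]$ into r-adic cells, separates interior cells from boundary cells, and makes two endpoint estimates, one for each probability. A second lemma then averages the absolute errors. We exploit the same periodicity, but centre the indicator first. The two probabilities then cancel inside a single integral, and no partition, counting of cells or endpoint estimate is needed. We also need no lower bound on the covariances, since they enter the variance with a positive sign.

The shorter argument gives more. For an i.i.d. sample with density $\phi'$, the number of observations in the window is binomial, so the risk is exactly the right side of (1) with $(r+1)/(r-1)$ replaced by $1$. Consequently, for every $x\in(a,b)$, every $n$ and every bandwidth, *the risk of $\phi_n'(x)$ along the orbit is at most $(r+1)/(r-1)\le3$ times its risk under independent sampling.*

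No smaller constant works for all $x$, $n$ and $h$. Take $\phi$ to be the identity on $[0,1]$, $0<h<1$ and $x=h/2$, so that $I=[0,h]$ and there is no bias. When $U\le hr^{-k}$, both $U$ and $r^kU$ lie in $I$, whence $\mathbb E\,g(U)g(r^kU)\ge hr^{-k}-h^2$. The ratio of the two risks is therefore at least

$$\frac1n\sum_{0\le i,j<n}\frac{r^{-|i-j|}-h}{1-h},$$

which tends to $(r+1)/(r-1)$ when we let $h\to0$ and then $n\to\infty$.

The ingredients are classical. Discarding whole periods is the usual way of proving Fejér's lemma on rapidly oscillating periodic functions, and the study of sums such as $\sum g(2^iU)$ goes back at least to Kac [6]. Integrals like the one in Lemma 1 were evaluated exactly by Fukuyama [4] in his work on discrepancies, where the constant $(r+1)/(r-1)$ also appears (see [5] for a summary). We therefore claim no novelty for the inequality in Lemma 1. The contribution of this note is the direct route from periodicity to Theorem 1.
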